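# Necessary and Sufficient Conditions on the Lipschitz Constants of the Trend in Multidimensional Dynamic Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

Sorour proved that the dynamic stochastic approximation method converges with probability one and in the mean square when the Lipschitz constants $\gamma_n$ of the trend satisfy $\sum(\gamma_n-1)^+<\infty$. We keep his other hypotheses, among them square summable gains $a_n$ with divergent sum, non-random trend errors of order $o(a_n)$, and noise of bounded conditional variance. We determine all sequences $a_n,\gamma_n$ for which the method converges with probability one for every such system, and all for which it converges in the $r$-th mean, $0<r\le2$. The criteria for probability one and for the mean square do not imply each other. For $\gamma_n\ge1$ we also determine when suitable gains exist.

## 1. INTRODUCTION

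Dupač [3] adapted the method of Robbins and Monro [10] to a moving root, by predicting the motion before each correction. Uosaki [13] admitted a known non-linear law of motion in one dimension.

Sorour [12, Theorem 4.1] treated any finite dimension, for a class of regression functions that includes bounded ones. He required
$$\sum(\gamma_n-1)^+<\infty, \tag{1.1}$$
where $\gamma_n$ is a Lipschitz constant of the $n$-th transition map. This summability comes from the theorems of Dvoretzky [4] and Venter [14], and it also appears in that of Robbins and Siegmund [11]. Sorour replaced it by $(\gamma_n-1)^+=o(a_n)$ only for regression functions with a linear lower bound.

Chen and Uosaki [1], and later Fu, Chen and Zhao [5], used expanding truncations to admit more general regression functions and noise. To our knowledge, their hypotheses on the transition maps retain a summability requirement like (1.1).

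Among recent results, Nguyen et al. [9] relate gains to noise moments for a fixed root. Liu, Xie and Zhang [8] relax the summability of the additive term in [11] and obtain convergence to a bounded set. The tracking bounds of [2] and [7] assume strong convexity or contraction.

We know of no earlier necessary and sufficient condition that can replace (1.1). Section 4 gives one for convergence with probability one, and one for convergence in the $r$-th mean, $0<r\le2$. The other hypotheses of [12, Theorem 4.1] are unchanged, and the $\gamma_n$ are arbitrary positive numbers. Necessity always refers to the procedure (2.2) and to the whole class of systems: when a condition fails, we construct a system of the class for which convergence fails.

Section 5 derives explicit tests. For example, if $\gamma_n=1+c/n$ with $c>0$, then (1.1) fails. Yet square summable gains giving convergence with probability one throughout the class exist exactly when $c\le1/2$. Section 6 shows that the criterion for probability one is not equivalent to any Borel condition on $(\gamma_n)$.

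Measuring the error by its excess over a deterministic level is an idea from the proofs of Dvoretzky's theorem [4], [11]. Here the level solves a non-linear recursion that follows the expansions and contractions of the trend. Noise with rare large values is a standard source of counterexamples; compare [9].

## 2. DESCRIPTION OF THE PROCEDURE

We use the model of [12]. The space $\mathbf R^k$, $k\ge1$, has inner product $(x,y)$ and norm $\|x\|$. The unknown measurable map $M_n:\mathbf R^k\to\mathbf R^k$ takes the value $\alpha$ at exactly one point $\theta_n$. These points are non-random and obey
$$\theta_{n+1}=g_n(\theta_n)+v_n, \tag{2.1}$$
with $g_n$ known and $v_n$ unknown. Given gains $a_n>0$ and an initial estimate $X_1$, the estimates are
$$X_{n+1}=g_n(X_n)+a_n\big(\alpha-M_{n+1}(g_n(X_n))-W_n\big), \tag{2.2}$$
where $W_n$ is the observation error.

Write $e_n=X_n-\theta_n$ and $z^+=\max(z,0)$, and let $\mathsf E_n$ denote expectation given $X_1,\dots,X_n$.

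## 3. CONDITIONS

*Standing conditions, taken from* [12]

**A 1:** $\sum a_n=\infty$ and $\sum a_n^2<\infty$.

**M 1:** $\|M_n(x)-\alpha\|\le A\|x-\theta_n\|+B$ for some constants $A,B$.

**M 2:** For every $s>0$,
$$\rho_0(s):=\inf_n\ \inf_{\|x-\theta_n\|>s}\frac{(x-\theta_n,M_n(x)-\alpha)}{\|x-\theta_n\|}>0 .$$

**G 1:** $\|g_n(x)-g_n(y)\|\le\gamma_n\|x-y\|$ for all $x,y$, where $\gamma_n>0$.

**V 1:** $v_n$ is non-random and $\|v_n\|/a_n\to0$.

**W 1:** $\mathsf E_nW_n=0$ and $\mathsf E_n\|W_n\|^2\le\sigma^2$ for some constant $\sigma$.

**B 1:** $\mathsf E\|e_1\|^2<\infty$.

Fix $k$, $(a_n)$ and $(\gamma_n)$. A system is *admissible* if it satisfies **M 1**, **M 2**, **G 1**, **V 1**, **W 1** and **B 1**. By induction, every $e_n$ is then square integrable. We put $\bar a=\max(1,\sup a_n)$.

*Conditions on the expansion*

For $m\le n$ and $L>0$ define
$$\Gamma_{m,n}=\prod_{i=m}^{n-1}\gamma_i,\qquad t_{m,n}=\sum_{i=m}^{n-1}a_i,\qquad S_{m,n}=\sum_{i=m}^{n-1}a_i\Gamma_{i+1,n},$$
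$$t_{m,n}(L)=\sum_{m\le i<n,\ \Gamma_{i+1,n}\le L}a_i,\qquad K_m=\max\{\Gamma_{m,n}:n\ge m,\ t_{m,n}\le1\}.$$
Empty products equal 1 and empty sums equal 0.

**E 1:** Whenever $\mathcal I$ is a set of pairs $m\le n$ such that $\sup_{\mathcal I}t_{m,n}(L)<\infty$ for every $L$, we have $\sup_{\mathcal I}S_{m,n}<\infty$.

**E 2:** $\sum a_n/\Gamma_{1,n+1}=\infty$.

**E 3:** $\sum a_n^2K_{n+1}^2<\infty$.

**E 4**$(r)$**:** $\Delta_m\to0$ as $m\to\infty$, where
$$\Delta_m=\sup_{n>m}\sum_{i=m}^{n-1}a_i^2\,\Gamma_{i+1,n}^2\,(1+S_{i+1,n})^{r-2}.$$

The sum $S_{m,n}$ measures the accumulated effect of the trend errors. Condition **E 1** allows it to be large only when much gain is spent at steps whose later magnification is moderate. Condition **E 2** governs the initial error, while **E 3** and **E 4** govern the noise.

The following simpler condition is used in Section 5.

**E 0:** There is a constant $C$ such that, for every $\tau>0$ and some $n(\tau)$, we have $\Gamma_{m,n}\le C$ whenever $t_{m,n}\le\tau$ and $n\ge n(\tau)$.

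## 4. CONVERGENCE WITH PROBABILITY ONE AND IN THE MEAN

**Theorem 4.1.** Let **A 1** hold. Then
$$\lim_{n\to\infty}\|X_n-\theta_n\|=0\quad\text{with probability one} \tag{4.1}$$
for every admissible system if and only if **E 1**, **E 2** and **E 3** hold.

**Proof.** Steps 1–3 prove sufficiency and Step 4 proves necessity.

Take an admissible system and put
$$\rho(y)=\int_0^{\min(y,1)}\min(1,\rho_0(s))\,ds,\qquad f_n(y)=y-a_n\rho(y)\qquad(y\ge0).$$
The function $\rho$ is non-decreasing and 1-Lipschitz, and it vanishes only at 0. By **M 2**,
$$(x-\theta_n,M_n(x)-\alpha)\ge\|x-\theta_n\|\,\rho(\|x-\theta_n\|). \tag{4.2}$$
Choose $N_0\ge2$ with $a_n\le1/4$ for $n\ge N_0$. For these $n$, the function $f_n$ is non-decreasing and 1-Lipschitz, and $f_n(y)\ge y/2$.

**Step 1.** *Assume* **E 1**. *For every $\eta>0$ there is $\varepsilon>0$ such that the sequence*
$$R_{N_0}=0,\qquad R_{n+1}=f_n(\gamma_nR_n)+\varepsilon a_n$$
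*stays in $[0,\eta]$.*

The sequence is non-negative. Suppose that for a given $\varepsilon$ there is a first $n$ with $R_n>\eta$. Put $y_l=\gamma_lR_l$. Iterating the recursion gives
$$\Gamma_{i,n}R_i+\varepsilon S_{i,n}=R_n+\sum_{l=i}^{n-1}a_l\Gamma_{l+1,n}\rho(y_l)\qquad(N_0\le i\le n).$$
In particular $\varepsilon S_{N_0,n}>\eta$. Let $m<n$ be the largest index with $\varepsilon S_{m,n}>\eta/2$. Then
$$\Gamma_{i,n}R_i\ge\frac\eta2+\sum_{l=i}^{n-1}a_l\Gamma_{l+1,n}\rho(y_l)\qquad(m<i<n). \tag{4.3}$$
Since $R_i\le\eta$ for $i<n$ and $\Gamma_{n,n}=1$, it follows that
$$\Gamma_{l+1,n}\ge\tfrac12,\qquad \Gamma_{l+1,n}\,y_l\ge\tfrac\eta2\qquad(m<l<n).$$

Let $J=\{l:m\le l<n,\ \Gamma_{l+1,n}\le L\}$. If $J$ has at least two elements and $p$ is the least, (4.3) with $i=p+1$ yields
$$L\eta\ge\frac12\,\rho\Big(\frac{\eta}{2L}\Big)\sum_{l\in J,\ l>p}a_l .$$
Hence, whatever the size of $J$,
$$t_{m,n}(L)\le\frac14+\frac{2L\eta}{\rho(\eta/(2L))}.$$
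This bound does not depend on $\varepsilon$, whereas $S_{m,n}>\eta/(2\varepsilon)$. If such a pair $(m,n)$ existed for every $\varepsilon$, these pairs would violate **E 1**.

**Step 2.** Let $\mathcal C(c)$ be the class of non-decreasing, continuously differentiable functions $\varphi$ on $[0,\infty)$ such that $\varphi(0)=\varphi'(0)=0$ and $cs^2-\varphi(s)$ is convex. For such $\varphi$, the function $cs^2-\varphi(s)$ is also non-negative and non-decreasing. Moreover, $s\mapsto\varphi((bs-q)^+)$ belongs to $\mathcal C(b^2c)$ for $b>0$, $q\ge0$.

*Assume* **E 1** *and* **E 2**, *and let $\eta>0$. There are constants $N\ge N_0$ and $\delta,\Lambda,D>0$ with the following property. For every $m\ge N$ and $\zeta>0$ there is a non-negative, adapted, square integrable sequence $(Z_n)_{n\ge m}$ such that*
$$\mathsf EZ_m^2\le\zeta,\qquad \|e_n\|\le\eta+\Lambda Z_n\ \text{ from some non-random index on}, \tag{4.4}$$
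*and, for all $n\ge m$, $c>0$ and $\varphi\in\mathcal C(c)$,*
$$\mathsf E_n\varphi(Z_{n+1})\le\varphi\big((\gamma_nZ_n-\delta a_n)^+\big)+cDa_n^2. \tag{4.5}$$

Take $\varepsilon$ and $R_n$ from Step 1. We may assume $B>0$. Set
$$\lambda_n=1+4A^2a_n^2,\quad \Lambda_n=\prod_{i<n}\lambda_i,\quad\Lambda=\lim\Lambda_n<\infty,\quad\delta=\frac{\varepsilon}{4\Lambda},\quad D=2B^2+\sigma^2 .$$
By **V 1**, choose $N\ge N_0$ such that $\|v_n\|+4A^2\eta a_n^2\le\varepsilon a_n/2$ for $n\ge N$.

Given $q_m>0$, define
$$q_{n+1}=(\gamma_nq_n-\delta a_n)^+,\qquad Z_n=\Big(\frac{\|e_n\|-R_n}{\Lambda_n}-q_n\Big)^+ .$$
Choose $q_m$ so large that $\mathsf EZ_m^2\le\zeta$. We have
$$q_n=\Gamma_{m,n}\Big(q_m-\delta\sum_{i=m}^{n-1}\frac{a_i}{\Gamma_{m,i+1}}\Big)^+ . \tag{4.6}$$
By **E 2** this vanishes for large $n$, which proves (4.4).

To prove (4.5), write
$$G_n=g_n(X_n)-\theta_{n+1},\qquad T_n=G_n-a_n\big(M_{n+1}(g_n(X_n))-\alpha\big),$$
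so that $e_{n+1}=T_n-a_nW_n$. Put $y=\|G_n\|$ and $s_n=\lambda_nf_n(y)$. From (4.2), **M 1** and $y\le2f_n(y)$,
$$\|T_n\|^2\le f_n(y)^2+2A^2a_n^2y^2+2B^2a_n^2\le s_n^2+2B^2a_n^2. \tag{4.7}$$

By **G 1**, $y\le\gamma_nR_n+\gamma_n\Lambda_n(Z_n+q_n)+\|v_n\|$. The properties of $f_n$ and the choice of $N$ give
$$\begin{aligned}s_n&\le\lambda_n\big(R_{n+1}-\varepsilon a_n+\gamma_n\Lambda_n(Z_n+q_n)+\|v_n\|\big)\\&\le R_{n+1}+\Lambda_{n+1}\big(\gamma_n(Z_n+q_n)-2\delta a_n\big).\end{aligned}$$
Since $q_{n+1}\ge\gamma_nq_n-\delta a_n$, the function
$$h(s)=\varphi\Big(\Big(\frac{s-R_{n+1}}{\Lambda_{n+1}}-q_{n+1}\Big)^+\Big)$$
satisfies $h(s_n)\le\varphi((\gamma_nZ_n-\delta a_n)^+)$. Also $h\in\mathcal C(c)$ and $h(\|e_{n+1}\|)=\varphi(Z_{n+1})$.

The function $x\mapsto c\|x\|^2-h(\|x\|)$ is convex on $\mathbf R^k$. Jensen's inequality and **W 1** therefore give
$$\mathsf E_nh(\|e_{n+1}\|)\le h(\|T_n\|)+c\sigma^2a_n^2 .$$
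Both $h(s)$ and $cs^2-h(s)$ are non-decreasing, so
$$h(\|T_n\|)\le h(s_n)+c(\|T_n\|^2-s_n^2)^+ .$$
Together with (4.7), these inequalities prove (4.5).

**Step 3.** Assume **E 1**, **E 2** and **E 3**. Take $\eta,m,\zeta$ and $Z_n$ as in Step 2, and put $\kappa=\min(\eta/\Lambda,\delta/4)$.

Let $b_0=m$, and let $b_{j+1}$ be the first $n$ with $t_{b_j,n}\ge1/4$. Then $1/4\le t_{b_j,b_{j+1}}\le1/2$. Define
$$P_j=\max_{b_j\le n\le b_{j+1}}\Gamma_{b_j,n},\qquad \mathcal A_j=\{P_jZ_{b_j}\le\kappa\}.$$
Fix $j$. On the block $b_j\le n\le b_{j+1}$ put
$$Q_{b_j}=\kappa/P_j,\qquad Q_{n+1}=(\gamma_nQ_n-\delta a_n)^+,$$
$$H_n=\max_{n\le l\le b_{j+2}}\Gamma_{n,l},\qquad V_n=\big(H_n(Z_n-Q_n)^+\big)^2 .$$
Formula (4.6), applied to $Q$, shows that $Q_n\le\kappa$. It also gives $Q_{b_{j+1}}=0$, because the sum of $a_i/\Gamma_{b_j,i+1}$ over $b_j\le i<b_{j+1}$ is at least $1/(4P_j)$. Further,
$$1\le H_n\le K_n,\qquad\gamma_nH_{n+1}\le H_n,\qquad H_{b_{j+1}}=P_{j+1}.$$

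Apply (4.5) with $\varphi(z)=(H_{n+1}(z-Q_{n+1})^+)^2$. This gives
$$\mathsf E_nV_{n+1}\le V_n+Da_n^2K_{n+1}^2\qquad(b_j\le n<b_{j+1}).$$
Thus $V_n+D\sum_{n\le i<b_{j+1}}a_i^2K_{i+1}^2$ is a non-negative supermartingale on the block. Since $V_{b_j}=0$ on $\mathcal A_j$, the maximal inequality yields
$$\mathsf P\big(\mathcal A_j\cap\{\max V_n>\kappa^2\}\big)\le\frac D{\kappa^2}\sum_{b_j\le i<b_{j+1}}a_i^2K_{i+1}^2 .$$
On $\mathcal A_j\cap\{\max V_n\le\kappa^2\}$ we have $Z_n\le2\kappa$ throughout the block, and $\mathcal A_{j+1}$ occurs.

Sum over $j$ and use (4.4) and Chebyshev's inequality for $\mathcal A_0$:
$$\mathsf P\big(\limsup\|e_n\|>3\eta\big)\le\kappa^{-2}\Big(P_0^2\zeta+D\sum_{i\ge m}a_i^2K_{i+1}^2\Big).$$
Let $\zeta\to0$ and then $m\to\infty$. By **E 3** the probability is zero. As $\eta$ is arbitrary, (4.1) follows.

**Step 4.** All our counterexamples have one form. Now let $\rho$ be any non-decreasing function on $[0,\infty)$ that vanishes exactly at 0 and has Lipschitz constant at most $1/(2\bar a)$. Extend it to an odd function. Fix a unit vector $u$ and numbers $\varepsilon_n\ge0$ tending to 0. Put
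$$g_n(x)=\gamma_nx,\qquad v_n=-\varepsilon_na_nu,\qquad W_n=-w_nu,\qquad e_1=x_1u,$$
$$M_n(x)=\alpha+\rho(\|x-\theta_n\|)\frac{x-\theta_n}{\|x-\theta_n\|},\qquad M_n(\theta_n)=\alpha,$$
where $x_1$ is a constant. The system is admissible provided **W 1** holds. Its error is $e_n=x_nu$, where
$$x_{n+1}=f_n(\gamma_nx_n+\varepsilon_na_n)+a_nw_n,\qquad f_n(y)=y-a_n\rho(y). \tag{4.8}$$
Every $f_n$ is odd and increasing.

*Suppose* **E 1** *fails.* There are pairs $(m_j,n_j)$ and finite numbers $\tau_l$ such that
$$0<S_j:=S_{m_j,n_j}\to\infty,\qquad t_{m_j,n_j}(2^l)\le\tau_l\quad\text{for all }j\text{ and all }l\ge0 .$$
Necessarily $n_j\to\infty$. Take
$$\rho(y)=\sum_{l\ge0}c_l\min\big(1,(y-2^{-l})^+\big),\qquad c_l=\frac{2^{-l-2}}{\bar a+2^l\tau_l}.$$
The $l$-th term of $\rho(1/\Gamma)$ vanishes unless $\Gamma<2^l$. Hence
$$\sum_{i=m_j}^{n_j-1}a_i\Gamma_{i+1,n_j}\,\rho(1/\Gamma_{i+1,n_j})\le\sum_{l\ge0}c_l2^l\tau_l\le\frac12 . \tag{4.9}$$

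Let $x_1=0$, $w_i=0$ and $\varepsilon_i=\sup\{1/S_j:n_j>i\}$. Then $\varepsilon_i\to0$ and $x_i\ge0$. By monotonicity, $x_i\ge z_i$ for $m_j\le i\le n_j$, where
$$z_{m_j}=0,\qquad y_i=\gamma_iz_i+a_i/S_j,\qquad z_{i+1}=f_i(y_i).$$
Since $0\le z_{i+1}\le y_i$, induction gives
$$\Gamma_{i+1,n_j}\,y_i\le S_j^{-1}\sum_{l=m_j}^{i}a_l\Gamma_{l+1,n_j}\le1 .$$
Therefore, by (4.9),
$$x_{n_j}\ge z_{n_j}=1-\sum_{i=m_j}^{n_j-1}a_i\Gamma_{i+1,n_j}\rho(y_i)\ge\frac12 .$$
The error is non-random and does not tend to zero.

*Suppose* **E 2** *fails.* By **A 1**, $\Gamma_{1,n}$ is unbounded. Take $\rho(y)=\min(y,1)/(2\bar a)$, $\varepsilon_n=w_n=0$, and $x_1=1+\sum a_n/\Gamma_{1,n+1}$. Then $x_{n+1}\ge\gamma_nx_n-a_n$, so $x_n\ge\Gamma_{1,n}$.

*Suppose* **E 3** *fails.* We use the following noise. Given $p_n\in(0,1]$, let the $\xi_n$ be independent, equal to $\pm p_n^{-1/2}$ with probability $p_n/2$ each, and zero otherwise. Each step is declared active or inactive on the basis of the past.

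At an inactive step put $w_n=0$. At an active step put $w_n=\xi_n$ if $x_n\ge0$, and $w_n=-\xi_n$ otherwise. Then **W 1** holds with $\sigma=1$. Call an active step with $\xi_n>0$ a *jump*. When $\varepsilon_n=0$, (4.8) shows that
$$|x_{n+1}|\ge a_np_n^{-1/2}\quad\text{at every jump }n. \tag{4.10}$$

Now take $x_1=0$, $\varepsilon_n=0$, $\rho(y)=y/(2\bar a)$ and $p_n=\min(1,a_n^2K_{n+1}^2)$. Choose $\pi(n)\ge n+1$ with $t_{n+1,\pi(n)}\le1$ and $\Gamma_{n+1,\pi(n)}=K_{n+1}$. After a jump at $n$, the steps $i$ with $n<i<\pi(n)$ are inactive. All other steps are active.

Since $\sum p_n=\infty$, the event $\xi_n>0$ occurs infinitely often with probability one. There are then infinitely many jumps, for otherwise all late steps would be active. After a jump at $n$, (4.10) gives
$$|x_{\pi(n)}|\ge\prod_{n<i<\pi(n)}\Big(1-\frac{a_i}{2\bar a}\Big)\ge\frac12 .$$
So (4.1) fails. ∎

For convergence in the mean, **E 1** remains, and **E 2** and **E 3** give way to a single condition.

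**Theorem 4.2.** Let **A 1** hold and let $0<r\le2$. Then
$$\lim_{n\to\infty}\mathsf E\|X_n-\theta_n\|^r=0 \tag{4.11}$$
for every admissible system if and only if **E 1** and **E 4**$(r)$ hold.

**Proof.** *Sufficiency.* First, **E 4**$(r)$ implies **E 2**. Indeed, suppose **E 2** fails and fix $m$. Then $\Gamma_{m+1,n}$ is unbounded in $n$, while $S_{m+1,n}/\Gamma_{m+1,n}$ is bounded. Since $r>0$, the term $i=m$ in the definition of $\Delta_m$ is unbounded in $n$. So $\Delta_m=\infty$ for every $m$.

Step 2 of the preceding proof is therefore available. Define
$$\chi(s)=s^2\quad(0\le s\le1),\qquad\chi(s)=\Big(1+\frac2r(s-1)\Big)^r\quad(s\ge1).$$
This function is continuously differentiable. For $s>1$,
$$\chi''(s)=\frac{4(r-1)}r\Big(1+\frac2r(s-1)\Big)^{r-2}\le2,$$
so $\chi\in\mathcal C(1)$. Directly from the definition,
$$\chi(s)\ge\min(s^2,s^r),\qquad(s-1)\chi'(s)\le r\chi(s). \tag{4.12}$$

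Put $\Phi(x,H)=H^r\chi(x/H)$ for $x\ge0$, $H>0$. With $s=x/H$,
$$\frac{\partial\Phi}{\partial x}+\frac{\partial\Phi}{\partial H}=H^{r-1}\big(r\chi(s)-(s-1)\chi'(s)\big)\ge0 .$$
Since also $\Phi(0,H)=0$, we obtain
$$\Phi\big((x-h)^+,H-h\big)\le\Phi(x,H)\qquad(0\le h<H). \tag{4.13}$$

Take $\eta,m,\zeta$ and $Z_i$ as in Step 2, with $m$ so large that $\Delta_{m-1}<\infty$. Fix $n>m$. For $m\le i\le n$ put
$$H_i=\delta(1+S_{i,n}),\qquad\varphi_i(z)=\Phi(\Gamma_{i,n}z,H_i).$$
Then $\varphi_i\in\mathcal C(\Gamma_{i,n}^2H_i^{r-2})$. Since $H_i-H_{i+1}=\delta a_i\Gamma_{i+1,n}$, (4.13) gives
$$\varphi_{i+1}\big((\gamma_iz-\delta a_i)^+\big)\le\varphi_i(z).$$
Hence, by (4.5),
$$\mathsf E\varphi_{i+1}(Z_{i+1})\le\mathsf E\varphi_i(Z_i)+Da_i^2\Gamma_{i+1,n}^2H_{i+1}^{r-2}.$$
The initial term satisfies
$$\mathsf E\varphi_m(Z_m)\le\Gamma_{m,n}^2H_m^{r-2}\zeta\le\delta^{r-2}\zeta\,\Delta_{m-1}/a_{m-1}^2 .$$
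Summing over $i$ and using $\varphi_n(z)=\delta^r\chi(z/\delta)$, we get
$$\mathsf E\chi(Z_n/\delta)\le\delta^{-2}\big(\zeta\Delta_{m-1}/a_{m-1}^2+D\Delta_m\big).$$

By (4.12), $(\eta+\Lambda z)^r\le(2\eta)^r+C\chi(z/\delta)$ for $z\ge0$, where $C$ depends only on $\eta,\Lambda,\delta,r$. Thus (4.4) gives
$$\limsup_n\mathsf E\|e_n\|^r\le(2\eta)^r+C\delta^{-2}\big(\zeta\Delta_{m-1}/a_{m-1}^2+D\Delta_m\big).$$
Let $\zeta\to0$, then $m\to\infty$, then $\eta\to0$. This proves (4.11).

*Necessity.* If **E 1** fails, the non-random example of Step 4 violates (4.11).

Suppose **E 4**$(r)$ fails. The sequence $\Delta_m$ is non-increasing, so there are $d>0$ and infinitely many disjoint intervals $[m,n)$ on which
$$\sum_{i=m}^{n-1}a_i^2\Gamma_{i+1,n}^2h_i^{r-2}\ge d,\qquad h_i=1+S_{i+1,n}.$$
Use (4.8) with $x_1=0$, $\varepsilon_i=0$, $\rho(y)=\min(y,1)/(2\bar a)$, and the noise of Step 4. In each chosen interval put
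$$p_i=\min\Big(1,\frac{a_i^2\Gamma_{i+1,n}^2}{4h_i^2}\Big).$$
The steps of such an interval are active up to and including its first jump, or throughout if there is none. All remaining steps are inactive.

If the jump in $[m,n)$ occurs at $i$, then $|x_{l+1}|\ge\gamma_l|x_l|-a_l$ for $i<l<n$. By (4.10),
$$|x_n|\ge\Gamma_{i+1,n}|x_{i+1}|-S_{i+1,n}\ge h_i\ge1 .$$
If $\sum_{i=m}^{n-1}p_i\ge1$, a jump occurs with probability at least $1-e^{-1/2}$, so $\mathsf E|x_n|^r\ge1-e^{-1/2}$. Otherwise every $p_i<1$, and the jump occurs at $i$ with probability at least $p_i/4$. In that case
$$\mathsf E|x_n|^r\ge\frac14\sum_{i=m}^{n-1}p_ih_i^r\ge\frac d{16}.$$
This applies to infinitely many $n$, so (4.11) fails. ∎

In all these counterexamples $M_n(x)-\alpha$ has the direction of $x-\theta_n$. Both criteria are therefore also exact for the smaller class of [12, Theorem 4.2], which restricts the angle between these vectors.

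## 5. EXPLICIT TESTS AND THE CHOICE OF THE GAINS

Under **E 0**, each mode of convergence is decided by one condition.

**Theorem 5.1.** Let **A 1** and **E 0** hold, and let $0<r\le2$. Then (4.1) holds for every admissible system if and only if **E 2** holds, and (4.11) holds for every admissible system if and only if **E 4**$(r)$ holds.

**Proof.** By **E 0**, $K_m$ is bounded, so **E 3** holds. It remains to check **E 1**.

Let $\mathcal I$ be as in **E 1**, and let $\tau>0$ bound $t_{m,n}(C)$ on $\mathcal I$. Only finitely many pairs have $n<n(\tau)$, so consider a pair with $n\ge n(\tau)$. Suppose $t_{m,n}>\tau$, and take the largest $i$ with $t_{i,n}>\tau$. Then $\Gamma_{l+1,n}\le C$ for $i\le l<n$, so $t_{m,n}(C)>\tau$, a contradiction. Hence $t_{m,n}\le\tau$ and $S_{m,n}\le C\tau$. ∎

**Example 1.** Let **A 1** hold. If $\sup_{m\le n}\Gamma_{m,n}<\infty$, then **E 0**, **E 2** and **E 4**$(2)$ hold. This contains [12, Theorem 4.1]. It also covers cancellations, as in $\gamma_n=2,\frac12,2,\frac12,\dots$.

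**Example 2.** The condition $(\gamma_n-1)^+=o(a_n)$ implies **E 0** with $C=2$. In particular, let
$$a_n=n^{-\beta},\quad\tfrac12<\beta<1,\qquad\gamma_n=1+c/n,\quad c>0 .$$
For the class of all admissible systems,
$$(4.1)\iff c\le1-\beta,\qquad\qquad(4.11)\iff c\le\Big(1-\frac r2\Big)(1-\beta).$$

Indeed, $\Gamma_{m,n}$ is of exact order $(n/m)^c$, which gives the first equivalence. If $c<1-\beta$, then $S_{i+1,n}$ is of exact order $n^{1-\beta}$ for $i\le n/2$ and large $n$. The corresponding terms of $\Delta_m$ are of exact order $i^{-2\beta-2c}n^{2c-(2-r)(1-\beta)}$, and the terms with $i>n/2$ are $O(a_i^2)$. If $c\ge1-\beta$, then $S_{i+1,n}=O(n^c\log n)$, and each fixed term of $\Delta_m$ is unbounded in $n$. This gives the second equivalence.

So convergence with probability one may hold throughout the class while mean square convergence does not.

**Example 3.** The reverse also happens. Let $a_n=1/n$, with $\gamma_n=\sqrt n$ for even $n$ and $\gamma_n=1/(2\sqrt{n+1})$ for odd $n$. Then $\Gamma_{m,n}\le2\sqrt m\,2^{-(n-m)/2}$. Hence $S_{m,n}$ is bounded, and $\Delta_m=O(1/m)$ for $r=2$. Every admissible system converges in the mean square, although $\gamma_n$ is unbounded. But $K_{n+1}\ge\sqrt{n+1}$ for odd $n$, so **E 3** fails.

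In applications the trend is given and the gains are to be chosen. The next theorem settles this choice when $\gamma_n\ge1$. For $L>1$, let $N_j(L)$ be the number of elements of
$$I_j=\{n:L^j\le\Gamma_{1,n+1}<L^{j+1}\}.$$

**Theorem 5.2.** Let $\gamma_n\ge1$ for all $n$.

(a) Under **A 1**, (4.1) holds for every admissible system if and only if **E 1** and **E 2** hold. Mean square convergence holds for every admissible system if and only if (1.1) holds.

(b) Suppose (1.1) fails. There exist gains satisfying **A 1** for which (4.1) holds for every admissible system if and only if
$$\sum_n\Gamma_{1,n}^{-2}=\infty\qquad\text{and}\qquad\sum_{j\ge j_0}\frac1{N_j(L)}<\infty\ \text{ for some }L>1\text{ and }j_0, \tag{5.1}$$
where $1/0=\infty$.

**Proof.** (a) Assume **E 1**. There is a constant $C\ge1$ such that $S_{l,n}\le C$ whenever $t_{l,n}\le2+2\bar a$. For large $m$, choose $l<m$ with $1\le t_{l,m}\le1+\bar a$. Since $\gamma_i\ge1$, we have $S_{l,n}\ge\Gamma_{m,n}$ for $n\ge m$. Thus
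$$\Gamma_{m,n}\le C\quad\text{if $m$ is large and }t_{m,n}\le1+\bar a. \tag{5.2}$$
So **E 3** holds, and the first assertion follows from Theorem 4.1.

Condition **E 4**$(2)$ forces $\prod\gamma_n<\infty$, which here is (1.1). The converse is contained in Example 1.

(b) Suppose such gains exist. The first part of (5.1) follows from **E 2**, **A 1** and the Cauchy–Schwarz inequality.

Take $L>C$, with $C$ as in (5.2). Let $p$ and $q$ be the first indices $n$ at which $\Gamma_{1,n+1}\ge L^j$ and $\Gamma_{1,n+1}\ge L^{j+1}$, respectively. Then $I_j=[p,q)$ and $\Gamma_{p,q+1}\ge L$. For large $j$, (5.2) forces $t_{p,q}\ge1$. Hence $\sum_{n\in I_j}a_n^2\ge1/N_j(L)$, which gives the second part.

Conversely, assume (5.1). Put $d_n=1/\Gamma_{1,n+1}$ and $a_n'=d_n/\sum_{i\le n}d_i^2$. By the Abel–Dini theorem, $\sum a_n'^2<\infty$ and $\sum a_n'd_n=\infty$. Choose positive $\tau_j\to\infty$ with $\sum_{j\ge j_0}\tau_j^2/N_j(L)<\infty$. Set
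$$a_n=a_n'+\tau_j/N_j(L)\qquad(n\in I_j,\ j\ge j_0),$$
and $a_n=a_n'$ for the remaining $n$. Then **E 2** holds, and so does **A 1**, since $d_n\le1$.

Fix $\tau$. If $t_{m,n}\le\tau$ and $n$ is large, the interval $[m,n)$ contains no whole $I_j$ with $j\ge j_0$. So $m-1$ and $n-1$ lie in the same set $I_j$ or in adjacent ones, and $\Gamma_{m,n}\le L^2$. Thus **E 0** holds, and Theorem 5.1 applies. ∎

For $\gamma_n=1+c/n$ with $c>0$, the numbers $N_j(L)$ grow geometrically, and (5.1) reduces to $c\le1/2$.

## 6. NON-EXISTENCE OF A BOREL CRITERION

Condition **E 1** ranges over all sets of pairs, and one may ask for a series test in its place. Any countable combination of series and limit tests on Borel functions of $(\gamma_n)$ defines a Borel set in the product topology. The last theorem excludes all such criteria.

**Theorem 6.1.** Fix gains satisfying **A 1**. The set of $(\gamma_n)\in\{1,2\}^{\mathbf N}$ for which (4.1) holds for every admissible system is not a Borel set.

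**Proof.** By a *tree* we mean a set of non-empty, finite, strictly increasing sequences of positive integers that is closed under taking non-empty initial segments. Passing to partial sums identifies the usual trees on the positive integers with these. In the space of trees with the product topology, those without an infinite branch form a non-Borel set [6, 27.1 and 32.B].

Enumerate all the finite sequences above. To the $j$-th one, $s=(s_1,\dots,s_l)$, assign a *group* of indices $p_l<\dots<p_1<p_0$ such that
$$s_i\le t_{p_i,p_{i-1}}\le s_i+\bar a\qquad(1\le i\le l).$$
Place the groups one after another. Just before the $j$-th group leave a run of unused indices with total gain at least $j2^{\nu_j}$, where $\nu_j$ is the number of indices in the earlier groups.

Given a tree $\mathcal T$, put $\gamma_p=2$ if $p$ belongs to the group of a member of $\mathcal T$, and $\gamma_p=1$ otherwise. This defines a continuous map from trees to sequences. The unused runs ensure **E 2**. Also $K_m\le2$, so **E 3** holds. By Theorem 4.1, it suffices to show that **E 1** fails exactly when $\mathcal T$ has an infinite branch.

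Let $(s_1,s_2,\dots)$ be an infinite branch. For each $l$, take the pair $(m,n)=(p_l,p_0)$ from the group of $(s_1,\dots,s_l)$. Then
$$t_{m,n}(2^h)\le\sum_{i\le h+1}(s_i+\bar a)\quad(h\ge0),\qquad S_{m,n}\ge2^{l-1}.$$
So **E 1** fails.

Conversely, take a sequence of pairs with $t_{m,n}(2^h)\le\tau_h<\infty$ for all $h\ge0$ and $S_{m,n}\to\infty$. For each pair, list as $q_1>\dots>q_d$ the indices strictly between $m$ and $n$ at which $\gamma=2$. Since $S_{m,n}\le2^d\tau_d$, we have $d\to\infty$. Moreover, $t_{q_{i+1},q_i}\le\tau_i$ for $1\le i<d$.

Fix $h$. Along the sequence, $q_{h+1}\to\infty$, and the gains of the runs between groups tend to infinity. So eventually $q_1,\dots,q_{h+1}$ are consecutive members $p_u,\dots,p_{u+h}$ of the group of one $s\in\mathcal T$. As $s$ is increasing,
$$s_i\le s_{u+i}\le t_{q_{i+1},q_i}\le\tau_i\qquad(1\le i\le h).$$
The members of $\mathcal T$ whose entries satisfy $s_i\le\tau_i$ therefore form an infinite, finitely branching tree. By König's lemma, $\mathcal T$ has an infinite branch. ∎

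## REFERENCES

[1] H.-F. Chen, K. Uosaki: Convergence analysis of dynamic stochastic approximation. Systems & Control Letters *35* (1998), 309–315.

[2] J. Cutler, D. Drusvyatskiy, Z. Harchaoui: Stochastic optimization under distributional drift. Journal of Machine Learning Research *24* (2023).

[3] V. Dupač: A dynamic stochastic approximation method. The Annals of Mathematical Statistics *36* (1965), 1695–1702.

[4] A. Dvoretzky: On stochastic approximation. Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability, Vol. 1 (1956), 39–55.

[5] K. Fu, H.-F. Chen, W. Zhao: Distributed dynamic stochastic approximation algorithm over time-varying networks. Autonomous Intelligent Systems *1* (2021).

[6] A. S. Kechris: Classical Descriptive Set Theory. Springer, New York 1995.

[7] S. Khodadadian: Stochastic tracking of drifting affine fixed points. arXiv:2610.25699 (2026).

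[8] X. Liu, Z. Xie, S. Zhang: Extensions of Robbins–Siegmund theorem with applications in reinforcement learning. arXiv:2509.26442 (2025).

[9] H. H. Nguyen, Q. Nguyen, A. D. Nguyen, S. T. Maguluri: Almost sure convergence of nonlinear stochastic approximation: an interplay of noise and step size. arXiv:2602.10580 (2026).

[10] H. Robbins, S. Monro: A stochastic approximation method. The Annals of Mathematical Statistics *22* (1951), 400–407.

[11] H. Robbins, D. Siegmund: A convergence theorem for non negative almost supermartingales and some applications. In: Optimizing Methods in Statistics. Academic Press, New York 1971, 233–257.

[12] E. Sorour: On the convergence of the dynamic stochastic approximation method for stochastic non-linear multidimensional dynamic systems. Kybernetika *14* (1978), 28–37.

[13] K. Uosaki: Some generalizations of dynamic stochastic approximation processes. The Annals of Statistics *2* (1974), 1042–1048.

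[14] J. H. Venter: On Dvoretzky stochastic approximation theorems. The Annals of Mathematical Statistics *37* (1966), 1534–1544.
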